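# The Exact Worst-Case Deficit of SVD-QR-LDA against PCA+LDA, and the Hardness of Optimizing Its Guarantee

Claude

*Autonomous unpublished manuscript*

## Abstract

The SVD-QR-LDA algorithm of Tu et al. (2014) runs Fisher discriminant analysis on the span of the class centroids and some leading principal directions. Its authors observed that it usually attains a larger Fisher criterion than PCA+LDA, but could not compare the two in theory. They also left unsolved the problem of finding the first stage with the best guarantee. We prove limits on both. When the SVD is exact, we determine how far SVD-QR-LDA can fall below PCA+LDA. At equal intermediate dimension it never loses on two classes. If the centered centroids span $q\ge2$ dimensions, its worst-case deficit is exactly $\lfloor q/2\rfloor$, on a criterion that is at most $q$. A refined bound is sharp for every choice of discriminant eigenvalues. We then show that, when the number of classes may grow, the best guarantee is NP-hard to approximate within $\kappa^{1/10-\varepsilon}$, where $\kappa$ is the condition number of the total scatter matrix.

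## 1. Introduction

Fisher linear discriminant analysis (LDA) looks for directions in which the between-class scatter is large relative to the total scatter. On high-dimensional data it is often preceded by a cheaper reduction. PCA+LDA (Belhumeur et al., 1997) keeps the leading principal directions, and LDA/QR (Ye & Li, 2005) keeps the span of the class centroids.

Tu et al. (2014) gave a guarantee for any first stage that contains the centroids. From it they derived SVD-QR-LDA, which exchanges the last few directions of PCA+LDA for the centroids. Their Section 3.2 leaves two questions open. First, the guarantee does not apply to PCA+LDA, so their claim of outperforming it rests on experiments. Second, they call the problem of optimizing the guarantee hard, without proof, and solve it heuristically.

In this paper we address both questions. For the exact SVD, we find the sharp bound on what the exchange can cost. Only half of the discriminant eigenvalues enter the bound, and they are multiplied by a factor that is quadratic in the spread of the discarded variances. The deficit is therefore tiny on slowly decaying spectra. Yet three classes already allow PCA+LDA to retain almost all of the criterion while SVD-QR-LDA retains almost none.

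We then prove that, unless P = NP, every efficient method for optimizing the guarantee loses a power of the condition number on some data with many classes. All our results concern the criterion on the training data, not classification error.

Section 2 fixes notation and reviews earlier work. Section 3 states the results, Section 4 gives examples, and Section 5 concludes. The proofs are in the appendices.

## 2. Two-Stage Discriminant Analysis

### 2.1. The Fisher Criterion

Consider $n$ points in $\mathbb R^p$ divided into $m$ classes. Write the total and between-class scatter matrices as $S_t=H_tH_t^T$ and $S_b=H_bH_b^T$. The columns of $H_t$ are the centered points divided by $\sqrt n$. We have $H_b=H_tE$, where the columns of $E$ are the class indicators scaled to unit length. Let $q=\operatorname{rank}(H_b)\le m-1$, and let $\mathcal R(\cdot)$ denote the range.

Exact LDA after a first stage $Z$ attains
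$$J_Z=\operatorname{tr}\big((Z^TS_tZ)^\dagger Z^TS_bZ\big).$$
Let $H_t=U\Sigma V^T$ be a reduced SVD of rank $s$, and put
$$\Lambda=\Sigma^2=\operatorname{diag}(\lambda_1\ge\dots\ge\lambda_s),\qquad Y=\Sigma^{-1}U^TH_b.$$
Substitution gives
$$J_Z=\|PY\|_F^2,\quad\text{where $P$ projects orthogonally onto }\mathcal R(\Sigma U^TZ).\tag{1}$$

The *discriminant eigenvalues* $\gamma_1\ge\dots\ge\gamma_q>0$ are the nonzero eigenvalues of $YY^T$. They are at most one because $S_b\preceq S_t$. We set $\gamma_i=0$ for $i>q$. LDA without a first stage attains $J^*=\sum_i\gamma_i$.

### 2.2. The First Stages

Let $U_j$ consist of the first $j$ columns of $U$. PCA+LDA of dimension $r$ uses $Z=U_r$, and we denote its value by $J_{\rm PCA}(r)$. SVD-QR-LDA of dimension $r\ge q$ uses $\mathcal R(U_{r-q})+\mathcal R(H_b)$, and we denote its value by $J_{\rm QR}(r)$. If this sum has dimension below $r$, adding columns can only raise the value. The case $r=q$ is LDA/QR.

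Call $Z\in\mathbb R^{p\times r}$ *feasible* if $Z^TZ=I$ and $\mathcal R(H_b)\subset\mathcal R(Z)$. For feasible $Z$, Tu et al. prove
$$J_Z\ge g(Z)\,J^*,\qquad g(Z)=\|H_t^\dagger ZZ^TH_t\|_2^{-2}.$$
Their design problem is to attain $g^*=\max g(Z)$ over feasible $Z$. They show that SVD-QR-LDA has $g(Z)\ge\lambda_s/\lambda_{r-q+1}$.

### 2.3. Related Work

The closest comparison theorem is due to de Jong (1993): with one response, partial least squares fits at least as closely as principal component regression with equally many components. Through (1), its one-component case yields the two-class part of Corollary 1 below. Our contribution is the multiclass case, where this dominance fails.

Our proof starts from the steepest-descent form of the Kantorovich inequality. It then uses a determinant ratio studied by Bloomfield & Watson (1975) and Knott (1975). Their bounds compare a subspace with its image under a positive definite matrix. We must also compare it with a dominant eigenspace, with no dependence on the remaining eigenvalues.

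Vogelstein et al. (2021) also combine class means with principal directions, and analyze the result under statistical models. Chowdhury et al. (2019) give sketching guarantees for regularized LDA. To our knowledge, neither question above has been answered before. The idea of encoding colorings by subspaces on which bilinear forms vanish appears in Bei et al. (2021). Our reduction uses only six subspaces and one form per pair, which keeps the condition number under control.

## 3. Theoretical Analysis

We first compare the two algorithms, allowing their dimensions to differ. We then turn to the design problem.

### 3.1. Comparison with PCA+LDA

Let $r\ge q$ and $k=r-q$, and let $k<r'\le s$. PCA+LDA of dimension $r'$ keeps $N=r'-k$ principal directions that SVD-QR-LDA of dimension $r$ discards. Define
$$h=\lfloor N/2\rfloor,\qquad \omega=\left(\frac{\lambda_{k+1}-\lambda_{r'}}{\lambda_{k+1}+\lambda_{r'}}\right)^2.$$
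At equal dimension, $N=q$.

**Theorem 1** *If both algorithms use the exact SVD, then on every data set*
$$J_{\rm PCA}(r')-J_{\rm QR}(r)\le\omega\,(\gamma_1+\dots+\gamma_h).$$

The kernel version of the algorithm is LDA applied to the columns of the kernel matrix, so Theorem 1 covers it too.

Applying the Kantorovich argument to each column of $Y$ gives only $\omega(\gamma_1+\dots+\gamma_q)$. To stop the sum at $h$, we need the following inequality on one step of subspace iteration. It assumes no spectral gap and nothing about the starting subspace.

**Lemma 1** *Let $\Lambda=\operatorname{diag}(\lambda_1\ge\dots\ge\lambda_s>0)$, let $\Pi$ project onto the first $N\ge1$ coordinates, and put $\omega=(\lambda_1-\lambda_N)^2/(\lambda_1+\lambda_N)^2$. For any subspace $\mathcal Y$, the orthogonal projectors $P$ onto $\mathcal Y$ and $P'$ onto $\Lambda\mathcal Y$ satisfy*
$$\operatorname{tr}(P\Pi)-\operatorname{tr}(PP')\le\omega\min\{\dim\mathcal Y,\lfloor N/2\rfloor\}.$$

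Theorem 1 is sharp for all values of its parameters with $N\ge2$. For $N=1$ its right side is zero.

**Theorem 2** *Fix integers $r\ge q\ge1$ and $N\ge2$, and let $r'=r-q+N$. Fix $\omega\in[0,1)$, numbers $1\ge\gamma_1\ge\dots\ge\gamma_q>0$, and $\varepsilon>0$. There is a data set with these parameters, $q+1$ classes and nonsingular $S_t$, on which*
$$J_{\rm PCA}(r')=\sum_{i\le h}\gamma_i,\qquad J_{\rm QR}(r)\le(1-\omega)\sum_{i\le h}\gamma_i+\varepsilon.$$

**Corollary 1** *With the exact SVD, the following hold.*

*(a) Always $J_{\rm QR}(r+q-1)\ge J_{\rm PCA}(r)$. In particular, SVD-QR-LDA never loses at equal dimension on two classes. For $q,r\ge2$, the inequality can fail with $q-2$ in place of $q-1$.*

*(b) For fixed $r\ge q\ge2$, the supremum of $J_{\rm PCA}(r)-J_{\rm QR}(r)$ is $\lfloor q/2\rfloor$.*

*(c) For $r\ge q\ge2$ and $\varepsilon>0$, some data set has $J_{\rm PCA}(r)\ge(1-\varepsilon)J^*$ and $J_{\rm QR}(r)\le\varepsilon J^*$.*

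Part (a) consists of the cases $N=1$ and $N=2$. For (b), take all $\gamma_i=1$ and let $\omega\to1$. For (c), take $\gamma_1=1$ and the other $\gamma_i$ small, and again let $\omega\to1$.

### 3.2. Optimizing the Guarantee

Suppose that $S_t$ is nonsingular, with condition number $\kappa=\lambda_1/\lambda_s$. Then $g^*\le1$, so SVD-QR-LDA solves the design problem within a factor $\lambda_{r-q+1}/\lambda_s\le\kappa$. Some power of this factor is unavoidable.

**Theorem 3** *Fix $\varepsilon\in(0,1/10)$. Unless P = NP, no polynomial-time algorithm, given labeled integer data and $r$, always returns a rational basis for the range of a feasible $Z$ with*
$$g(Z)\ge\kappa^{-1/10+\varepsilon}\,g^*.$$
*This holds even when $S_t$ is nonsingular and $m,r\le p^\varepsilon$. Estimating $g^*$ within the same factor is also NP-hard.*

The number of classes in the hard instances grows with the input. The hardness belongs to the guarantee, since $J^*$ itself is computable in polynomial time. Thus the surrogate $g$ is harder to optimize, even approximately, than the criterion it bounds.

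## 4. Examples

### 4.1. Three Classes

Take $q=r=r'=2$ and $\Lambda=\operatorname{diag}(100,1,1/2)$. Let $Y$ have columns $(1,10,0)^T/\sqrt{101}$ and $(0,0,0.1)^T$. Appendix C shows how to realize such a pair by labeled data. Formula (1) gives the following values.

| Method | Criterion |
|---|---|
| Exact LDA | $1.01$ |
| PCA+LDA | $1$ |
| SVD-QR-LDA | $400/10201+0.01\approx0.049$ |

The deficit is about $0.951$, and Theorem 1 bounds it by $(99/101)^2\approx0.961$. The main centroid direction lies mostly along the first axis, while the classes separate along the second.

### 4.2. Slowly Decaying Spectra

Suppose that $\lambda_i\propto i^{-\alpha}$ and $r'=r$. Then $\omega=\tanh^2\big(\frac\alpha2\ln\frac r{r-q+1}\big)$. For every labeling, Theorem 1 gives
$$J_{\rm PCA}(r)-J_{\rm QR}(r)\le\left\lfloor\frac q2\right\rfloor\left(\frac{\alpha(q-1)}{2(r-q+1)}\right)^2.$$
The News20 experiment of Tu et al. has $20$ classes and $r=2052$. With those sizes and a hypothetical spectrum with $\alpha=1$, the bound is below $2\times10^{-4}$.

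## 5. Conclusion

We have determined the worst-case deficit of SVD-QR-LDA against PCA+LDA under the exact SVD. We have also shown that its design problem is NP-hard to approximate within a power of the condition number. Unless P = NP, the best polynomial-time exponent lies between $1/10$ and $1$. Its value remains open, as do the complexity for a fixed number of classes and the comparison under a randomized SVD.

## A. Proof of Theorem 1

Delete the first $k$ coordinates from $\Lambda$ and $Y$, obtaining $\tilde\Lambda$ and $\tilde Y$. Let $\Pi$ project onto the first $N$ remaining coordinates. Put $\mathcal Y=\mathcal R(\tilde Y)$, and let $P'$ project onto $\tilde\Lambda\mathcal Y$. Since $\Sigma U^TH_b=\Lambda Y$, formula (1) gives
$$J_{\rm PCA}(r')-J_{\rm QR}(r)=\operatorname{tr}\big((\Pi-P')\tilde Y\tilde Y^T\big).$$

Let $d_1\ge d_2\ge\cdots$ be the eigenvalues of the compression of $\Pi-P'$ to $\mathcal Y$, and let $\mathcal Y_j$ be spanned by its first $j$ eigenvectors. The projector onto $\tilde\Lambda\mathcal Y_j$ is at most $P'$. Lemma 1 applied to $\mathcal Y_j$ therefore yields
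$$d_1+\dots+d_j\le\omega\min\{j,h\}.$$

Let $w_1\ge w_2\ge\cdots$ be the eigenvalues of $\tilde Y\tilde Y^T$, extended by zeros. Deleting rows cannot increase singular values, so $w_i\le\gamma_i$. For symmetric matrices, the trace of a product is at most the inner product of the ordered eigenvalues (Marshall & Olkin, 1979). Applying this on $\mathcal Y$ and summing by parts, we bound the deficit by
$$\sum_id_iw_i=\sum_j(w_j-w_{j+1})\sum_{i\le j}d_i\le\omega\sum_{i\le h}w_i\le\omega\sum_{i\le h}\gamma_i.\qquad\square$$

## B. Proof of Lemma 1

Let $j=\dim\mathcal Y$ and $h=\lfloor N/2\rfloor$. Let $a_1\ge\dots\ge a_j$ and $b_1\ge\dots\ge b_j$ be the eigenvalues of the compressions to $\mathcal Y$ of $\Pi$ and $P'$, respectively. All lie in $[0,1]$, and we must bound $\sum a_i-\sum b_i$.

If $Q$ and $Q'$ are orthonormal bases of $\mathcal Y$ and $\Lambda\mathcal Y$, we call $Q'^TQ$ the *cosine matrix* of $\mathcal Y$. Its squared singular values are the $b_i$.

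**Step 1: single eigenvalues.** Put $\tau=2/(\lambda_1+\lambda_N)$. For $\mathbf y\in\mathcal Y$,
$$\|\mathbf y\|^2-\|P'\mathbf y\|^2\le\|(I-\tau\Lambda)\mathbf y\|^2\le\omega\|\Pi\mathbf y\|^2+\|(I-\Pi)\mathbf y\|^2.$$
Thus $\|P'\mathbf y\|^2\ge(1-\omega)\|\Pi\mathbf y\|^2$, and so
$$b_i\ge(1-\omega)a_i.\tag{2}$$
This proves the bound $\omega j$. It remains to prove the bound $\omega h$.

**Step 2: determinants.** We claim that if $j\le N$, then
$$\prod_{i\le j}b_i\ge(1-\omega)^{N-j}\prod_{i\le j}a_i.\tag{3}$$
We may assume that $a_j>0$ and, by scaling, that $\lambda_N=1$. Split $\Lambda=\operatorname{diag}(\Lambda_1,\Lambda_2)$ after coordinate $N$. Choose a basis $Q$ of $\mathcal Y$ whose corresponding row blocks $Q_1,Q_2$ satisfy $Q_1^TQ_1=I$. For $\ell=1,2$, put
$$A_\ell=Q_1^T\Lambda_1^\ell Q_1,\qquad T_\ell=Q_2^T\Lambda_2^\ell Q_2.$$
Then
$$\prod a_i=\frac1{\det Q^TQ},\qquad \prod b_i=\frac{\det(A_1+T_1)^2}{\det(Q^TQ)\det(A_2+T_2)}.$$
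Since $\Lambda_1\succeq I$ and $\Lambda_2\preceq I$, we have $A_2\succeq A_1$ and $T_2\preceq T_1$. Hence
$$\frac{\det(A_2+T_2)}{\det A_2}\le\det\big(I+T_1^{1/2}A_2^{-1}T_1^{1/2}\big)\le\det\big(I+T_1^{1/2}A_1^{-1}T_1^{1/2}\big)=\frac{\det(A_1+T_1)}{\det A_1}.$$
It follows that
$$\frac{\prod b_i}{\prod a_i}\ge\frac{\det(A_1+T_1)\det A_1}{\det A_2}\ge\frac{(\det A_1)^2}{\det A_2}.$$

The last expression is the product of the squared principal cosines between $\mathcal R(Q_1)$ and $\Lambda_1\mathcal R(Q_1)$. These are $j$-dimensional subspaces of $\mathbb R^N$, so they meet in dimension at least $2j-N$. At most $N-j$ of the squared cosines therefore differ from one. Each is at least $1-\omega$, by (2) applied to $\mathcal R(Q_1)$. This proves (3).

**Step 3: partial products.** Now let $j$ be arbitrary. We claim that if $1\le v\le u\le j$ and $2u-v\le N$, then
$$\prod_{i\le v}b_i\ge(1-\omega)^{N-2u+v}\prod_{i\le u}a_i.\tag{4}$$
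Let $\mathcal Y_0\subset\mathcal Y$ be spanned by eigenvectors for $a_1,\dots,a_u$, and put $\ell=u-v\le N-u$. Choose an $\ell$-dimensional subspace $\mathcal E\subset\mathcal R(\Pi)$ orthogonal to $\Pi\mathcal Y_0$. It is then also orthogonal to $\mathcal Y_0$.

The compression of $\Pi$ to $\mathcal Y_1=\mathcal Y_0\oplus\mathcal E$ has eigenvalues $a_1,\dots,a_u$ together with $\ell$ ones. By (3), the cosine matrix $C_1$ of $\mathcal Y_1$ has $(\det C_1)^2$ at least the right side of (4).

In suitable bases, the cosine matrix $C_0$ of $\mathcal Y_0$ arises from $C_1$ by deleting $\ell$ rows and $\ell$ columns. It is likewise a submatrix of the cosine matrix of $\mathcal Y$. Interlacing of singular values gives
$$b_i\ge\sigma_i(C_0)^2\ge\sigma_{i+2\ell}(C_1)^2\qquad(i\le v).$$
The matrix $C_1$ has order $v+2\ell$, and its singular values are at most one. Hence $\prod_{i\le v}b_i\ge(\det C_1)^2$, which proves (4).

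**Step 4: majorization.** Consider the two lists
$$\mathbf f=(a_1,\dots,a_j,\underbrace{1-\omega,\dots,1-\omega}_{h}),\qquad \mathbf f'=(\underbrace{1,\dots,1}_{h},b_1,\dots,b_j).$$
We show that, for each $w$, the product of the $w$ largest entries of $\mathbf f$ is at most the corresponding product for $\mathbf f'$. This is clear for $w\le h$. Otherwise it suffices to prove
$$(1-\omega)^c\prod_{i\le u}a_i\le\prod_{i\le v}b_i\quad\text{for }u\le j,\ 0\le c\le h,\ v=u+c-h\ge1.\tag{5}$$
Here $v\le u$. We may assume $a_u>0$, which forces $u\le N$.

If $u\le h$, then $v\le c$, and (5) follows from (2).

If $u>h$, then $u\ge N-h$. Put $v'=\max\{v,2u-N\}$, so that $v\le v'\le u$ and $2u-v'\le N$. Moreover,
$$N-2u+v'=\max\{N-h-u+c,\,0\}\le c.$$
Since $\prod_{i\le v}b_i\ge\prod_{i\le v'}b_i$, inequality (4) with $v'$ gives (5).

Thus $\mathbf f$ is weakly log-majorized by $\mathbf f'$. For nonnegative lists this implies $\sum f_i\le\sum f_i'$ (Marshall & Olkin, 1979, Chapter 5). That is,
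$$\sum a_i+h(1-\omega)\le h+\sum b_i,$$
which is the bound $\omega h$. $\square$

## C. Proof of Theorem 2

**Realization.** Let $\Lambda\succ0$ be diagonal of order $s$, and let $Y\in\mathbb R^{s\times q}$ have $\|Y\|_2\le1$. Take $q+1$ nonempty classes with $n\ge s+q+1$ points in total. Let $E_0\in\mathbb R^{n\times q}$ be an orthonormal basis of the centered vectors that are constant on each class. Let $E_1\in\mathbb R^{n\times s}$ have orthonormal columns orthogonal to all class indicators. Put
$$V=E_0Y^T+E_1(I-YY^T)^{1/2}.$$
The columns of $V$ are centered and orthonormal. The data matrix $\sqrt n\,V\Lambda^{1/2}$ therefore has $S_t=\Lambda$ and $S_b=\Lambda^{1/2}YY^T\Lambda^{1/2}$. All our quantities depend on $Y$ only through $YY^T$, so it suffices to specify $\Lambda$ and $Y$.

**Construction.** Let $\chi=(1+\sqrt\omega)/(1-\sqrt\omega)$ and $0<\theta<1$. Give $\Lambda$ the eigenvalues $2\chi,\chi,1,\theta,\theta^2$ with multiplicities $k,N-h,h,q,q$. Both algorithms then cut the spectrum at strict gaps, and $\omega$ has the prescribed value.

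Assign disjoint pairs of coordinates to the $q$ columns of $Y$. Column $i$ receives a pair with eigenvalues $(\mu,\mu')=(\chi,1)$ if $i\le h$, and $(\theta,\theta^2)$ otherwise. On that pair, set
$$\mathbf y_i=\sqrt{\frac{\gamma_i}{\mu+\mu'}}\,\big(\sqrt{\mu'},\sqrt\mu\big)^T,$$
with zeros elsewhere. Then
$$\|\mathbf y_i\|^2=\gamma_i,\qquad\frac{(\mathbf y_i^T\Lambda\mathbf y_i)^2}{\mathbf y_i^T\Lambda^2\mathbf y_i}=\frac{4\mu\mu'}{(\mu+\mu')^2}\,\gamma_i.$$
The supports are disjoint and avoid the first $k$ coordinates, so (1) gives
$$J_{\rm PCA}(r')=\sum_{i\le h}\gamma_i,\qquad J_{\rm QR}(r)=(1-\omega)\sum_{i\le h}\gamma_i+\frac{4\theta}{(1+\theta)^2}\sum_{i>h}\gamma_i.$$
Taking $\theta\le\varepsilon/(4q)$ completes the proof. $\square$

## D. Proof of Theorem 3

We reduce from 3-colorability, which is NP-complete (Garey et al., 1976). Let the graph have $\nu\ge2$ vertices and adjacency matrix $A$, and put $\Delta=\operatorname{diag}(1,\dots,\nu)$. Unmarked norms are spectral. We write $x\lesssim y$ if $x\le\nu^{c}y$ for an absolute constant $c$.

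For $0\le\alpha<\beta\le5$, define a $\nu\times\nu$ matrix $\Gamma_{\alpha\beta}$ as follows. It equals $I$ if both indices lie in $\{0,1,2\}$ or both lie in $\{3,4,5\}$. For $i,j\in\{0,1,2\}$, set
$$\Gamma_{i,3+j}=\begin{cases}I&i<j,\\ A&i=j,\\ \Delta&i>j.\end{cases}$$

**Lemma 2** *If the graph is 3-colorable, there are orthogonal projectors $P_0,\dots,P_5$ on $\mathbb R^\nu$ of total rank $2\nu$ with $P_\alpha\Gamma_{\alpha\beta}P_\beta=0$ for all $\alpha<\beta$. Conversely, suppose that orthogonal projectors of total rank at least $2\nu$ satisfy $\|P_\alpha\Gamma_{\alpha\beta}P_\beta\|\le\eta$ for all $\alpha<\beta$. If $\eta\le\nu^{-c_0}$, for a suitable absolute constant $c_0$, then the graph is 3-colorable.*

*Proof.* Given a coloring, let $P_i=P_{3+i}$ project onto the coordinates of color $i$.

For the converse, write $Q_i=P_{3+i}$. Join orthonormal bases of the ranges of $P_0,P_1,P_2$. Their Gram matrix is within $2\eta$ of the identity, so these three ranks sum to at most $\nu$. The same holds for $Q_0,Q_1,Q_2$. Both sums thus equal $\nu$, and both $\sum_{i\le2}P_i$ and $\sum_{i\le2}Q_i$ are within $2\eta$ of $I$.

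Fix $\ell\in\{0,1\}$, and put $\bar P=\sum_{i\le\ell}P_i$ and $\bar Q=\sum_{i\le\ell}Q_i$. Each of
$$\bar P^2-\bar P,\qquad\bar Q^2-\bar Q,\qquad\bar P(I-\bar Q),\qquad(I-\bar P)\Delta\bar Q$$
has norm $\lesssim\eta$. By the last bound, $\bar Q$ is within $\lesssim\eta$ of $\Delta^{-1}\bar P\Delta\bar Q$, whose rank is at most $\operatorname{tr}\bar P$. But $\bar Q$ has $\operatorname{tr}\bar Q$ eigenvalues of size at least $1-2\eta$. Hence $\operatorname{tr}\bar Q\le\operatorname{tr}\bar P$.

By the first three bounds, $\|\bar P-\bar Q\|_F^2$ differs from $\operatorname{tr}\bar Q-\operatorname{tr}\bar P$ by $\lesssim\eta$. So $\|\bar P-\bar Q\|\lesssim\sqrt\eta$, and therefore $\|(I-\bar P)\Delta\bar P\|\lesssim\sqrt\eta$. Subtracting the transpose gives $\|\Delta\bar P-\bar P\Delta\|\lesssim\sqrt\eta$. The diagonal entries of $\Delta$ are distinct integers, so $\bar P$ is within $\lesssim\sqrt\eta$ of its diagonal part.

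Taking differences, both $P_i$ and $Q_i$ are within $\lesssim\sqrt\eta$ of the diagonal part of $P_i$, for $i=0,1,2$. Give each vertex $v$ a color $i$ with $(P_i)_{vv}\ge1/4$. If an edge $uv$ had both ends colored $i$, then $(P_iAQ_i)_{uv}$ would be within $\lesssim\sqrt\eta$ of $(P_i)_{uu}(P_i)_{vv}\ge1/16$. For large $c_0$, this contradicts $\|P_iAQ_i\|\le\eta$. $\square$

**The scatter matrix.** Define a block upper triangular matrix $M$ of order $6\nu$ by
$$M_{\alpha\alpha}=I,\qquad M_{\alpha\beta}=\Gamma_{\alpha\beta}-\sum_{\ell<\alpha}M_{\ell\alpha}^TM_{\ell\beta}\quad(\alpha<\beta).$$
Then $(M^TM)_{\alpha\beta}=\Gamma_{\alpha\beta}$ for $\alpha<\beta$. The matrices $M$ and $M^{-1}$ have integer entries. As there are only six block rows, both have norm $\lesssim1$.

For an integer $t\ge2$ chosen below, put
$$D=\operatorname{diag}(I,tI,\dots,t^5I),\qquad F=DM^{-1},\qquad G=t^5M^{-T}D^{-1}.$$
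Let $e=(12\nu)^{\lceil1/\varepsilon\rceil}$ and $\mathbb R^p=\mathbb R^{6\nu}\oplus\mathbb R^{6\nu}\oplus\mathbb R^e$. Define
$$K=\begin{bmatrix}F^{-1}&G&0\\0&t^5I&0\\0&0&t^5I\end{bmatrix},\quad\text{so that}\quad K^{-1}=\begin{bmatrix}F&-t^{-5}FG&0\\0&t^{-5}I&0\\0&0&t^{-5}I\end{bmatrix}.$$
We have $\|F\|,\|G\|\lesssim t^5$ and $\|F^{-1}\|\lesssim1$. Hence $\|K\|,\|K^{-1}\|\lesssim t^5$.

**The data.** Take $m=12\nu$ classes with centroids $\pm\delta\mathbf e_i$, where $\mathbf e_i$ runs over the coordinate vectors of the second summand. Each class consists of $2p$ points, namely its centroid plus or minus a column of $K$. The within-class scatter is $KK^T/p$, and $\mathcal R(H_b)$ is the second summand.

Choose $1/\delta=\lceil p\|K^{-1}\|_F^2\rceil$. Then $S_b\preceq KK^T/p$, so
$$KK^T\preceq pS_t\preceq2KK^T,\qquad\kappa\lesssim t^{20}.$$
Clearing denominators changes neither $g$ nor $\kappa$. Set $r=10\nu$, so that $m,r\le p^\varepsilon$.

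The number $1/g(Z)$ is the least $c$ with $ZZ^TS_tZZ^T\preceq cS_t$. It is thus within a factor of two of $\|K^{-1}ZZ^TK\|^2$. Put $W=I-ZZ^T$, and note that $\|K^{-1}WK\|$ and $\|K^{-1}ZZ^TK\|$ differ by at most one.

Feasibility means that $W$ is an orthogonal projector of rank $2\nu+e$ that vanishes on the second summand. Write its blocks as $W_{ij}$, and set
$$C=M^{-1}W_{11}M^{-T},\qquad R=M^{-1}W_{13}.$$
Both have norm $\lesssim1$. The first block row of $K^{-1}WK$ is
$$\big[\,FW_{11}F^{-1},\ \ t^5DCD^{-1},\ \ t^5DR\,\big].\tag{6}$$

**Colorable graphs.** Take the projectors of Lemma 2, and let $M_\alpha$ be the block columns of $M$. The subspaces $M_\alpha\mathcal R(P_\alpha)$ are mutually orthogonal and have total dimension $2\nu$. Let $W_{11}$ project onto their sum, and take $W_{13}=0$ and $W_{33}=I$.

The projector onto $M_\alpha\mathcal R(P_\alpha)$ has the form $M_\alpha X_\alpha M_\alpha^T$. So $C$ is block diagonal and commutes with $D$. By (6), $\|K^{-1}WK\|\lesssim t^5$, and hence
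$$g^*\gtrsim t^{-10}.\tag{7}$$

**Non-colorable graphs.** Suppose that a feasible $W$ has $\|K^{-1}WK\|\le\eta t^6$. By (6), both $\|DCD^{-1}\|$ and $\|DR\|$ are at most $\eta t$. Since $C$ is symmetric, its blocks and the block rows of $R$ satisfy
$$\|C_{\alpha\beta}\|\le\eta\quad(\alpha\ne\beta),\qquad\|R_\beta\|\le\eta\quad(\beta\ge1).$$
The identity $W^2=W$ gives $CM^TMC+RR^T=C$. Its $(\alpha,\beta)$ block shows that
$$\|C_{\alpha\alpha}\Gamma_{\alpha\beta}C_{\beta\beta}\|\lesssim\eta\qquad(\alpha<\beta).\tag{8}$$

The range of $W$ meets the first summand in dimension at least $2\nu$. So $W_{11}$ has at least $2\nu$ eigenvalues equal to one, and $C$ has at least $2\nu$ eigenvalues of size at least $\|M\|^{-2}$. The off-diagonal part of $C$ has norm at most $5\eta$. If $10\eta\le\|M\|^{-2}$, Weyl's inequality shows that the blocks $C_{\alpha\alpha}$ together have at least $2\nu$ eigenvalues of size at least $\frac12\|M\|^{-2}$.

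Let $P_\alpha$ be the spectral projector of $C_{\alpha\alpha}$ for those eigenvalues. Then (8) gives $\|P_\alpha\Gamma_{\alpha\beta}P_\beta\|\lesssim\eta$. For $\eta=\nu^{-c_1}$, with $c_1$ a large absolute constant, Lemma 2 yields a 3-coloring.

On a non-colorable graph, every feasible $W$ therefore has $\|K^{-1}WK\|>\nu^{-c_1}t^6$. For $t\ge\nu^{c_1}$, this gives
$$g^*\lesssim t^{-12}.\tag{9}$$

**The gap.** The ratio between the bounds (7) and (9) is $\gtrsim t^2$, whereas $\kappa^{1/10-\varepsilon}\lesssim t^{2-20\varepsilon}$. Take $t=\nu^{c_2}$, where the integer $c_2$ is large enough in terms of $\varepsilon$. The data then have polynomial size, and the gap exceeds the permitted approximation factor. An estimate of $g^*$ within that factor thus decides 3-colorability.

A rational basis for an approximately optimal $Z$ decides it as well. The projector $ZZ^T$ is then rational, and the condition $ZZ^TS_tZZ^T\preceq cS_t$ can be tested exactly in polynomial time for any rational threshold $c$. $\square$
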